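\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\IP}{\textsc{IntelligentPooling}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{A Short Proof of the Regret Bound\\ for IntelligentPooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile health (mHealth) studies collect few observations on each user, so an algorithm that personalizes treatment benefits from sharing data between users. \IP{}, due to Tomkins, Liao, Klasnja and Murphy, does this by Thompson sampling from a mixed effects model. With an inflated posterior, its regret for $N$ users, $d$ features and $T$ decision times is $\tilde O(dN\sqrt T)$ with high probability. A proof of this bound has to 1) relate the optimal action to the selected action, 2) control the sampling noise, and 3) pass from conditional expectations to realized regret. We give a short, self-contained proof. The first two tasks are settled together, by comparing every action with the \emph{average} selected action and applying Markov's inequality. The third takes a single potential function. We recover the original dependence on the variance components and on the confidence level, for the original tuning of the algorithm.
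\end{abstract}

\section{Introduction}

An mHealth application decides many times a day which treatment, such as a walking suggestion, to offer a user. Users respond differently and each supplies little data. Tomkins et al.\ \cite{tomkins} therefore write each user's reward parameters as a population parameter plus a random effect, and select treatments by Thompson sampling. Their main theorem \cite[Theorem~1]{tomkins} is a high-probability regret bound for this algorithm with its posterior covariance inflated. This paper gives a simpler proof of that theorem.

\subsection{Challenges}

Regret is measured against the optimal action, but the algorithm learns only about the actions it selects. Existing proofs connect the two by sorting the actions into saturated and unsaturated ones, or by drawing a second sample conditioned to be optimistic.

Both devices require an event on which every sample stays near the posterior mean, and then a lower bound on the probability of being optimistic \emph{within} that event. They bound regret in terms of conditional expectations. A martingale deviation inequality, the Cauchy--Schwarz inequality over time and the elliptical potential lemma are then needed to sum these.

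\subsection{Contributions}

\begin{itemize}
\item[--] \emph{A direct bound for one decision time.} Markov's inequality, applied to the sampled advantage of the selected action over the average selected action, bounds the whole expected regret (Lemma~\ref{lem:step}). There is no regret decomposition, no classification of actions, no second sample and no concentration event for the samples.
\item[--] \emph{One potential for the sum over time.} We track the exponential of the regret divided by a power of the determinant of the precision matrix. One computation, Eqn.~\eqref{eq:drift}, replaces the three summation steps above.
\item[--] \emph{The full theorem.} The proof covers any finite action set and the inflation factor of \cite{tomkins}. The only result quoted, beyond elementary inequalities, is Ville's maximal inequality.
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs. Section~\ref{sec:main} gives the setting, the idea and the theorem, and Section~\ref{sec:limits} its limitations. The proof is in Appendices~\ref{app:proof} and~\ref{app:lemmas}.

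\section{Related Work}\label{sec:related}

Once the users' parameters are stacked, \IP{} is linear Thompson sampling in dimension $dN$. The relevant comparison is thus with all frequentist analyses of that algorithm.

\subsection{Connections to proofs by saturation and optimism}

The proof in \cite{tomkins} adapts that of Vaswani et al.\ \cite{vaswani}, which uses the saturated actions of Agrawal and Goyal \cite{agrawal}. We keep the stacking of users and the trace bound on determinants from \cite{tomkins,vaswani}. The simplest earlier argument we know for the same sampler is that of Abeille and Lazaric \cite{abeille}, in the form given by Janz et al.\ \cite{janz}. It splits the regret in two and treats one part with an independent optimistic sample. Perneczky et al.\ \cite{perneczky}, working with generalized linear models, treat that part with optimism, Cantelli's inequality and the Gaussian Poincar\'e inequality. We share one fact with these proofs: a scalar Gaussian exceeds a fixed number of standard deviations with constant probability.

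\subsection{Connections to proofs that avoid a probability of optimism}

Abeille et al.\ \cite{abeille25} do without forced optimism for smooth, strongly convex action sets, which excludes the finite sets used here. Kitamura et al.\ \cite{kitamura} obtain a simple analysis by changing the algorithm, replacing the perturbation by its absolute value. Like them, we bound the perturbation in expectation by Cauchy--Schwarz. Their summation uses two martingale inequalities and the elliptical potential lemma. Gopalan \cite{gopalan} analyzes algorithms that refresh the sampling mean only occasionally, using the sampled advantage of the selected action over the \emph{optimal} action. We measure the advantage over the \emph{average} action, which leaves the algorithm unchanged. We have not seen this choice in earlier analyses.

\subsection{Connections to information ratios and confidence sequences}

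Lemma~\ref{lem:step} bounds an information ratio in the spirit of Russo and Van Roy \cite{russo}. Kirschner and Krause \cite{kirschner} showed that such ratios give high-probability frequentist regret bounds, and Eqn.~\eqref{eq:drift} is a short route to a bound of their type. Lemma~\ref{lem:conf} is known, and we prove it only for completeness. It is a version of the confidence ellipsoid of Abbasi-Yadkori et al.\ \cite{abbasi}, derived as in \cite{mixing} from the prior--posterior ratio martingale of Waudby-Smith and Ramdas \cite{waudby}.

\section{Intelligent Pooling and the Average Action}\label{sec:main}

\subsection{Problem formulation}

User $i\in\{1,\dots,N\}$ has a fixed unknown weight vector $w_i\in\mathbb R^d$. Put $D=dN$ and stack these vectors into $w\in\mathbb R^D$. Order the decision times of all users as $t=1,2,\dots$. At time $t$ a user $i(t)$ and a state $S_t$ are revealed; both may depend on the past. For each action $a$ in a finite set $\A$, the vector $\varphi_{a,t}\in\mathbb R^D$ holds the features $\phi(S_t,a)$ in block $i(t)$ and is zero elsewhere. The algorithm selects $A_t$ and observes
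\[
R_t=\varphi_t^\top w+\epsilon_t,\qquad \varphi_t=\varphi_{A_t,t}.
\]
The regret is $\Reg(T)=\sum_{t=1}^T\Delta_t$, where $\Delta_t=\max_a\varphi_{a,t}^\top w-\varphi_t^\top w$.

Let $\F_{t-1}$ contain everything up to and including $i(t)$ and $S_t$, and write $\E_t=\E[\,\cdot\mid\F_{t-1}]$. We assume $\E[e^{x\epsilon_t}\mid\F_{t-1},A_t]\le e^{x^2\sigma^2/2}$ for all real $x$. This includes the $\mathcal N(0,\sigma^2)$ errors of \cite{tomkins}, where $\sigma>0$ is written $\sigma_\epsilon$.

The algorithm models $w_i$ as $w_{pop}+u_i$, with independent $w_{pop}\sim\mathcal N(\mu_w,\Sigma_w)$ and $u_i\sim\mathcal N(0,\Sigma_u)$. The prior covariance of $w$ is therefore
\[
\Sigma_0=\mathbf 1_{N\times N}\otimes\Sigma_w+I_N\otimes\Sigma_u .
\]
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|z\|_\Omega^2=z^\top\Omega z$. As in \cite[Appendix~A]{tomkins}, the hyper-parameters are fixed, $\Sigma_u$ is invertible, $\|\Sigma_w\|\le d$ and $\|\Sigma_u\|\le dN$. We also assume $\|w\|\le1$ and $\|\varphi_{a,t}\|\le1$, two normalizations used implicitly in the proof of \cite[Lemma~1]{tomkins}. Mean rewards then lie in $[-1,1]$, and $0\le\Delta_t\le2$.

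\subsection{The modified algorithm and its two initializations}

Fix $\delta\in(0,1)$, and let $\lambda=\|\Sigma_u^{-1}\|$ and $\nu=\|\Sigma_w\|+\|\Sigma_u\|$. The inflation factor of \cite[Definition~3]{tomkins} is
\[
v_t=2\sqrt{D\Lambda_t},\qquad
\Lambda_t=\log\Big(1+\frac{\lambda\nu}{\delta}+\frac{t\lambda}{D\delta}\Big).
\]
At time $t$ the algorithm draws $\tilde w_t\sim\mathcal N(\hat w_{t-1},v_t^2\Omega_{t-1}^{-1})$ and selects the action that maximizes $\varphi_{a,t}^\top\tilde w_t$, breaking ties by a fixed rule. It then updates
\begin{equation}\label{eq:update}
\Omega_t=\Omega_{t-1}+\sigma^{-2}\varphi_t\varphi_t^\top,\qquad
\Omega_t\hat w_t=\Omega_{t-1}\hat w_{t-1}+\sigma^{-2}R_t\varphi_t .
\end{equation}
The formulas in the appendix of \cite{tomkins} start this recursion from $\Sigma_0$, whereas the posterior described in its main text starts from $\Sigma_0^{-1}$. We cover both:
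\[
\text{(I)}\quad \Omega_0=\Sigma_0,\ \ \hat w_0=0;\qquad\qquad
\text{(II)}\quad \Omega_0=\Sigma_0^{-1},\ \ \hat w_0=\mathbf 1_N\otimes\mu_w .
\]

\subsection{Intuition for the use of the average action}

Let $\bar\varphi=\E_t\varphi_t$ and consider the sampled advantage $W=(\varphi_t-\bar\varphi)^\top\tilde w_t$. It is nonnegative, because a maximum is at least an average. It also dominates the scalar Gaussian $(\varphi_{a^*,t}-\bar\varphi)^\top\tilde w_t$, where $a^*$ is optimal. This Gaussian is a noisy copy of $(\varphi_{a^*,t}-\bar\varphi)^\top w$, which is exactly the expected regret, and the inflation makes it at least that large with constant probability. By Markov's inequality, the expected regret is at most a constant times $\E_tW$.

Centering at $\bar\varphi$ also removes the estimated rewards from this mean: $\E_tW=\E_t[\varphi_t^\top(\tilde w_t-\hat w_{t-1})]$. What remains is the sampling noise along the selected action, which is the direction in which the algorithm learns.

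\subsection{Regret}

Let $m=\sqrt{\min\{dN,\,4\log(2|\A|)\}}$ and
\[
L=\log\Big(\frac{\tr\Sigma_w+\tr\Sigma_u+\tr\Sigma_u^{-1}}{d}+\frac{T}{\sigma^2dN}\Big).
\]

\begin{theorem}\label{thm:main}
Fix $T\ge1$ and $\delta\in(0,1)$. Under either initialization, with probability at least $1-\delta$,
\[
\Reg(T)\le c\,m\,dN\sqrt{T\,L\,\Lambda_T}.
\]
The constant $c$ depends only on $\sigma$ under \textnormal{(I)}, and only on $\sigma$, $\lambda$ and $\|\mu_w\|$ under \textnormal{(II)}. In particular,
\[
\Reg(T)=\tilde O\Bigg(dN\sqrt T\sqrt{\log\Big(\frac{\tr\Sigma_w+\tr\Sigma_u+\tr\Sigma_u^{-1}}{d}+\frac{T}{\sigma^2dN}\Big)\log\frac2\delta}\Bigg).
\]
\end{theorem}

\paragraph{Remark}
The second display is the bound of \cite[Theorem~1]{tomkins}. We write $\log(2/\delta)$, as the proof there does; it is at most $2\log(1/\delta)$ for $\delta\le1/2$. The second display follows from the first because
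\[
\Lambda_T\le\log_2(1+\lambda\nu+T\lambda/D)\cdot\log(2/\delta).
\]
The hidden factor is thus at most $c\,m\sqrt{\log_2(1+\lambda\nu+T\lambda/D)}$, which does not involve $\delta$. The original proof hides the same logarithm, a constant depending on $\sigma$ and $\lambda$, and $2\sqrt{\min\{dN\log T,\log(|\A|T)\}}$ in place of $m$.

\section{Limitations}\label{sec:limits}

Like the original theorem, ours concerns an inflated posterior that is updated after every decision time with fixed hyper-parameters. It does not cover empirical Bayes updates or clipped treatment probabilities.

We have not optimized $c$. The factor $v_t$ of \cite{tomkins} does not involve $\sigma$, so $c$ grows as $\sigma\to0$. That factor was also not designed for (II), where our $c$ is exponential in $\lambda(1+\|\mu_w\|)^2$. If $v_t$ is multiplied by the constant $\rho$ of Lemma~\ref{lem:prior}, the same proof gives $c=O(\rho\sqrt{1+\sigma^2})$.

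\section{Conclusion}

The regret bound for \IP{} follows from a confidence ellipsoid, one comparison with the average action and one potential function. The mixed effects structure enters only through the trace and norm estimates of Lemma~\ref{lem:prior}. The rest of the proof applies to linear Thompson sampling with any nondegenerate Gaussian prior.

\begin{thebibliography}{99}

\bibitem{abbasi} Abbasi-Yadkori Y, P\'al D, Szepesv\'ari C (2011) Improved algorithms for linear stochastic bandits. In: Advances in Neural Information Processing Systems

\bibitem{abeille} Abeille M, Lazaric A (2017) Linear Thompson sampling revisited. Electronic Journal of Statistics 11(2):5165--5197

\bibitem{abeille25} Abeille M, Janz D, Pike-Burke C (2025) When and why randomised exploration works (in linear bandits). In: Algorithmic Learning Theory. arXiv:2502.08870

\bibitem{agrawal} Agrawal S, Goyal N (2013) Thompson sampling for contextual bandits with linear payoffs. In: International Conference on Machine Learning, pp 127--135

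\bibitem{gopalan} Gopalan A (2027) Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460

\bibitem{janz} Janz D, Litvak AE, Szepesv\'ari C (2024) Ensemble sampling for linear bandits: small ensembles suffice. In: Advances in Neural Information Processing Systems. arXiv:2311.08376

\bibitem{kirschner} Kirschner J, Krause A (2018) Information directed sampling and bandits with heteroscedastic noise. In: Conference on Learning Theory. arXiv:1801.09667

\bibitem{mixing} Kirschner J, Krause A, Meziu M, Mutn\'y M (2025) Confidence estimation via sequential likelihood mixing. arXiv:2502.14689

\bibitem{kitamura} Kitamura T, Liu S, Szepesv\'ari C (2026) Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616

\bibitem{perneczky} Perneczky T, Abeille M, Janz D (2026) Variance-sensitive Thompson sampling for generalised linear bandits, revisited. arXiv:2606.00431

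\bibitem{russo} Russo D, Van Roy B (2016) An information-theoretic analysis of Thompson sampling. Journal of Machine Learning Research 17(68):1--30

\bibitem{tomkins} Tomkins S, Liao P, Klasnja P, Murphy S (2020) IntelligentPooling: Practical Thompson sampling for mHealth. arXiv:2008.01571

\bibitem{vaswani} Vaswani S, Schmidt M, Lakshmanan L (2017) Horde of bandits using Gaussian Markov random fields. In: Artificial Intelligence and Statistics, pp 690--699

\bibitem{ville} Ville J (1939) \'Etude critique de la notion de collectif. Gauthier-Villars

\bibitem{waudby} Waudby-Smith I, Ramdas A (2020) Confidence sequences for sampling without replacement. In: Advances in Neural Information Processing Systems

\end{thebibliography}

\appendix

\section{Regret Bound}\label{app:proof}

We derive Theorem~\ref{thm:main} from three lemmas proved in Appendix~\ref{app:lemmas}. Since $\lambda\nu\ge1$ and $\tr\Sigma_u+\tr\Sigma_u^{-1}\ge2d$, we have for all $t\ge0$
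\begin{equation}\label{eq:logs}
2\Lambda_t\ge2\log(1+1/\delta)\ge\log(4/\delta)\ge1,\qquad 2L\ge1 .
\end{equation}

\begin{definition}
Let $s_t(z)=v_t\|z\|_{\Omega_{t-1}^{-1}}$. This is a norm on $\mathbb R^D$, equal to the conditional standard deviation of $z^\top\tilde w_t$. Let
\[
q_t=\frac{s_t(\varphi_t)^2}{1+s_t(\varphi_t)^2},\qquad
\gamma_t=\log\frac{\det\Omega_t}{\det\Omega_0}.
\]
\end{definition}

\begin{definition}
For $\rho>0$, let $\Ev_t\in\F_{t-1}$ be the event that $\|w-\hat w_{t-1}\|_{\Omega_{t-1}}\le\rho v_t$. Let $p=\Pr(Z\ge\rho+1)$ for a standard normal $Z$, and $G=7m/p\ge7$.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho$ from Lemma~\ref{lem:prior}, which also gives $\gamma_T\le2DL$. Since $v_t$ is increasing, Lemmas~\ref{lem:conf} and~\ref{lem:prior} show that with probability at least $1-\delta/2$ all the events $\Ev_t$ hold. Lemma~\ref{lem:step} gives $\E_t\Delta_t\le G\sqrt{\E_tq_t}$ on $\Ev_t$.

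Put $\kappa=1+\sigma^2v_T^2$ and $B=2\kappa DL+\log(2/\delta)$. We claim that with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\Reg(T)\le2G\sqrt{TB}.
\end{equation}
If $B\ge T$ this follows from $\Reg(T)\le2T$. Otherwise let $\eta=\sqrt{B/T}/G\le1/2$, and define
\[
Y_t=\exp\Big(\eta\sum_{j=1}^t\Delta_j\mathbf 1_{\Ev_j}-\kappa\gamma_t\Big),\qquad Y_0=1 .
\]
For $t\le T$, the determinant formula for a rank-one update and Bernoulli's inequality give
\[
e^{\kappa(\gamma_t-\gamma_{t-1})}
=\Big(1+\frac{s_t(\varphi_t)^2}{\sigma^2v_t^2}\Big)^{\kappa}
\ge1+s_t(\varphi_t)^2=\frac1{1-q_t}.
\]
Using $e^x\le1+2x$ on $[0,1]$, we obtain
\begin{equation}\label{eq:drift}
\E_t\frac{Y_t}{Y_{t-1}}
\le\E_t\big[(1+2\eta\Delta_t\mathbf 1_{\Ev_t})(1-q_t)\big]
\le1+2\eta G\sqrt{\E_tq_t}-\E_tq_t
\le1+\eta^2G^2 .
\end{equation}
Hence $\E Y_T\le e^{\eta^2G^2T}=e^B$. By Markov's inequality, $\log Y_T\le B+\log(2/\delta)$ with probability at least $1-\delta/2$. When this and all the $\Ev_t$ hold,
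\[
\eta\,\Reg(T)\le B+\log(2/\delta)+\kappa\gamma_T\le2B,
\]
which is \eqref{eq:claim}. Finally, $v_T^2=4D\Lambda_T$ and \eqref{eq:logs} give $B\le8(1+\sigma^2)D^2L\Lambda_T$. The theorem follows with $c=40\sqrt{1+\sigma^2}/p$.
\end{proof}

\section{Supporting Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:step}
On $\Ev_t$ we have $\E_t\Delta_t\le G\sqrt{\E_tq_t}$.
\end{lemma}

\begin{proof}
Condition on $\F_{t-1}$ and drop the time indices, so that $\varphi$ is the selected feature vector and $\xi=\tilde w-\hat w\sim\mathcal N(0,v^2\Omega^{-1})$. Put
\[
\bar\varphi=\E\varphi,\qquad z_a=\varphi_a-\bar\varphi,\qquad
W=(\varphi-\bar\varphi)^\top\tilde w,\qquad U=\sqrt{\E\,s(\varphi)^2}.
\]

\emph{The mean of $W$.} Let $M=\max_a|\varphi_a^\top\xi|/s(\varphi_a)$, with $0/0=0$. Cauchy--Schwarz gives $M\le\|\xi\|_\Omega/v$, so $\E M^2\le D$. Jensen's inequality gives $e^{\E M^2/4}\le|\A|\,\E e^{Z^2/4}=\sqrt2\,|\A|$. Thus $\E M^2\le m^2$. Since $\varphi-\bar\varphi$ and $\xi$ both have mean zero,
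\[
\E W=\E[\varphi^\top\xi]\le\E[s(\varphi)M]\le mU .
\]

\emph{Comparison with any action.} By the selection rule, $W=\max_az_a^\top\tilde w$. A convex combination of the $z_a$ is zero, so $W\ge0$. Now fix $a$. On $\Ev$ we have $z_a^\top\hat w\ge z_a^\top w-\rho\,s(z_a)$, and with probability at least $p$ we have $z_a^\top\xi\ge(\rho+1)s(z_a)$. Adding these, $W\ge z_a^\top w+s(z_a)$ with probability at least $p$. Markov's inequality gives
\begin{equation}\label{eq:key}
z_a^\top w+s(z_a)\le\frac{\E W}{p}\le\frac{mU}{p}=:H\qquad\text{for every }a\in\A .
\end{equation}
(If the left side is not positive there is nothing to prove.) For an optimal action $z_a^\top w=\E\Delta$, so $\E\Delta\le H$.

\emph{From $U$ to $q$.} For every action $z_a^\top w\ge-2$, and $s(\bar\varphi)\le U\le H$ by convexity. So \eqref{eq:key} gives $s(\varphi_a)\le s(z_a)+s(\bar\varphi)\le2H+2$, and therefore $\E q\ge U^2/(2H+3)^2$. Since $\E\Delta\le\min\{2,H\}$, we have $(2H+3)\E\Delta\le4H+3H$. Hence
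\[
\E\Delta\le\frac{7H}{2H+3}=\frac{GU}{2H+3}\le G\sqrt{\E q}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta/2$, for all $t\ge0$,
\[
\|w-\hat w_t\|_{\Omega_t}^2\le\beta_t^2:=\|w-\hat w_0\|_{\Omega_0}^2+\gamma_t+2\log(2/\delta).
\]
\end{lemma}

\begin{proof}
Let $f_t$ be the density of $\mathcal N(\hat w_t,\Omega_t^{-1})$ and let $Q_t=f_0(w)/f_t(w)$. Then
\[
2\log Q_t=\|w-\hat w_t\|_{\Omega_t}^2-\|w-\hat w_0\|_{\Omega_0}^2-\gamma_t .
\]
The update \eqref{eq:update} is Bayes' rule: $f_t(\theta)\propto f_{t-1}(\theta)\exp\big(-(R_t-\varphi_t^\top\theta)^2/(2\sigma^2)\big)$. Writing $y_\theta=\varphi_t^\top(\theta-w)$, it follows that
\[
\frac{Q_t}{Q_{t-1}}=\int f_{t-1}(\theta)\exp\Big(\frac{\epsilon_ty_\theta}{\sigma^2}-\frac{y_\theta^2}{2\sigma^2}\Big)\,d\theta .
\]
Given $\F_{t-1}$ and $A_t$, the exponential has mean at most one. So $Q_t$ is a nonnegative supermartingale with $Q_0=1$. Ville's inequality \cite{ville} states that such a process satisfies $\Pr(\sup_tQ_t\ge x)\le1/x$ for all $x>0$. Take $x=2/\delta$.
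\end{proof}

\begin{lemma}\label{lem:prior}
We have $\gamma_T\le2DL$, and $\beta_t\le\rho v_t$ for all $t\ge0$. Here $\rho^2=(b+3)/2$, with
\[
b=\begin{cases}
2+\log(1+\sigma^{-2})&\text{under \textnormal{(I)}},\\
\lambda(1+\|\mu_w\|)^2+\log\big(1+(\lambda\sigma)^{-2}\big)&\text{under \textnormal{(II)}}.
\end{cases}
\]
\end{lemma}

\begin{proof}
The arithmetic--geometric mean inequality for the eigenvalues of $\Omega_t$ and of $\Omega_0^{-1}$ gives
\begin{equation}\label{eq:amgm}
e^{\gamma_t/D}\le\Big(\frac{\tr\Omega_0}{D}+\frac{t}{\sigma^2D}\Big)\cdot\frac{\tr\Omega_0^{-1}}{D}.
\end{equation}
The matrices $\Omega_0$ and $\Omega_0^{-1}$ are $\Sigma_0$ and $\Sigma_0^{-1}$ in some order. Since $\Sigma_0\succeq I_N\otimes\Sigma_u$,
\[
\frac{\tr\Sigma_0}{D}=\frac{\tr\Sigma_w+\tr\Sigma_u}{d}\le\nu,\qquad
\frac{\tr\Sigma_0^{-1}}{D}\le\frac{\tr\Sigma_u^{-1}}{d}\le\lambda .
\]
At $t=T$ each factor in \eqref{eq:amgm} is therefore at most $e^L$, so $\gamma_T\le2DL$.

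Under (I),
\[
e^{\gamma_t/D}\le\lambda\nu+\frac{t\lambda}{\sigma^2D}\le(1+\sigma^{-2})e^{\Lambda_t},\qquad
\|w-\hat w_0\|^2_{\Omega_0}\le N\|\Sigma_w\|+\|\Sigma_u\|\le2D .
\]
Under (II),
\[
e^{\gamma_t/D}\le\lambda\nu\Big(1+\frac{t\lambda/D}{(\lambda\sigma)^2}\Big)\le\big(1+(\lambda\sigma)^{-2}\big)e^{2\Lambda_t},\qquad
\|w-\hat w_0\|^2_{\Omega_0}\le\lambda N(1+\|\mu_w\|)^2 .
\]
In both cases, using \eqref{eq:logs},
\[
\beta_t^2\le D(b+2\Lambda_t)+2\log(2/\delta)\le(2b+6)D\Lambda_t=\rho^2v_t^2 .\qedhere
\]
\end{proof}

\end{document}
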